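# EXPONENTIAL CONVERGENCE IN EXPECTED WORK FOR LOCAL INTEGER-ORDERED SIMULATION OPTIMIZATION WITH BINDING STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a stochastic constraint binds at the solution, the known bounds on the error probability of R-SPLINE are sub-exponential in the simulation work. We show that data-dependent sample sizes remove this loss. Any algorithm whose output converges in distribution to a local minimizer can be converted, as a black box, into one whose error probability is exponentially small in its *expected* work. A summability condition characterizes, up to a constant factor, the rates that such conversions can guarantee. The result covers binding constraints on unbounded lattices, given a feasible start with a finite level set and estimation errors that vanish faster than the constraint relaxation. For finite domains and independent replications, we also find the exact asymptotic work needed to achieve any prescribed error exponents that depend on the output means, and a single procedure that attains it on every instance.

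## 1 INTRODUCTION

Staffing a service system under service-level requirements is a typical simulation optimization (SO) problem: the decisions are integers, and both the objective and the constraints must be estimated. On an integer lattice an algorithm can be exactly right, so a natural measure of its quality is the probability that it is wrong. Without stochastic constraints, and under light-tail assumptions, this probability decays exponentially for R-SPLINE (Wang, Pasupathy, and Schmeiser 2013).

Nagaraj and Pasupathy (2013) add stochastic constraints to R-SPLINE by relaxing each estimated constraint by a vanishing amount. Their rates rest on a large-deviation bound for misclassifying a point. For sample means, the exponent in that bound tends to zero with the relaxation when a constraint binds, and they leave the choice of relaxation for that case open. Their later algorithm cgR-SPLINE handles binding constraints, but at a sub-exponential rate (Nagaraj and Pasupathy 2015).

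We ask whether exponential convergence is possible at a binding constraint, and what it costs. With preset sample sizes it is impossible in general, whatever the relaxation (Theorem 4). When the work may depend on the data and is measured in expectation, the answer changes.

1. **Convergence implies exponential convergence.** One simple conversion makes every algorithm that converges in distribution to a local minimizer converge exponentially (Theorem 1). No large-deviation assumption is needed. The rates available to black-box conversions are characterized up to a constant (Theorem 2). For normal outputs with identity covariance on a finite domain, the existence of a convergent algorithm is also necessary (Theorem 5).
2. **The cost can be found exactly.** Suppose that the domain is finite, that replications are independent, and that an error exponent is prescribed for each answer as a function of the output means. Theorem 3 gives the least asymptotic work at every instance, binding or not, in a nonparametric model.
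3. **Nearly binding problems pay for binding ones.** In a two-point normal example, exponential convergence at the binding instance lowers the best rate at a constraint violation $t$ from order $t^2$ to order $t^4$ (Theorem 4).

Within SO, Park and Kim (2015) also establish convergence under binding constraints. The closest results to Theorem 3 concern fixed-confidence identification (Garivier and Kaufmann 2016, Degenne and Koolen 2019, Agrawal, Juneja, and Glynn 2020, Degenne and Serré 2026). They impose one error bound on all instances, which makes the optimal constant infinite when the only solution has a binding constraint. Instance-dependent exponents appear in Levitan and Merhav (2002) and, for sequential binary tests on finite alphabets, in Li and Wang (2024). Those papers impose one work bound on all instances, which by Theorem 4 excludes an exponential rate in our example. Binding constraints require both the exponent and the work to vary with the instance.

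Our conversion combines three earlier ideas: the selection rule of Lepskii (1990), the multilevel allocation of Giles (2008), and the voting at an estimated batch size of Bousquet et al. (2021). Section 2 describes it, Section 3 states and proves the results, and Section 4 discusses their limits.

## 2 PROBLEM STATEMENT AND SOLUTION METHOD

Let $\mathbb X\subseteq\mathbb Z^d$, and let each $x\in\mathbb X$ have a finite neighborhood $N(x)\subseteq\mathbb X$ containing $x$. The functions $g,h_1,\dots,h_c$ on $\mathbb X$ are available only through simulation. We seek a point of $M^*$, where

$$\mathcal F=\{x\in\mathbb X:h_i(x)\le0,\ i=1,\dots,c\},\qquad M^*=\{x\in\mathcal F:g(x)\le g(y)\ \ \forall y\in N(x)\cap\mathcal F\}.$$

A *procedure* receives an integer $m$, spends a random amount of work $W_m$, and returns a point $X_m$. Its error probability and its *rate* are

$$\alpha_m=\Pr\{X_m\notin M^*\},\qquad \rho=\liminf_{m\to\infty}\frac{\log(1/\alpha_m)}{EW_m}.$$

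It *converges exponentially* if $EW_m=O(m)$ and $\alpha_m=O(e^{-\beta m})$ for some $\beta>0$. The constants may depend on the problem.

A *base algorithm* is any method that returns a random point $Z_n$ when run with budget $n$. For R-SPLINE, $Z_n$ is the last iterate completed within that budget. A *conversion* is a procedure that observes only the outputs of independent runs of a base algorithm, and is charged $n$ for a run with budget $n$. We propose the following conversion.

**Algorithm 1**

**Require:** $m\ge4$; weights $\gamma_i>0$ with $\sum_{i\ge1}\gamma_i\le1$.

1. Set $J=\lfloor\frac12\log_2m\rfloor$.
2. *Audit.* For $i=1,\dots,J$, make $\lceil m\gamma_i2^{-i}+m^{1/3}\rceil$ runs with budget $2^i$. Let $B_i$ be the set of points whose frequency in these runs is at least one third of the largest frequency.
3. *Vote.* For $j=1,\dots,J$ in turn, make $m$ fresh runs with budget $2^j$, and let $A_j$ be a most frequent output. If $A_j\in B_i$ for all $j<i\le J$, stop and return $A_j$.

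The stopping condition is vacuous at $j=J$, so a point is always returned.

**Remark 1** The audits at large budgets are small samples, and their chance of objecting to a correct answer need not be exponentially small in $m$. However, an objection only triggers another full vote at a larger budget. The sub-exponential events therefore affect the running time and not the answer.

**Remark 2** In a retrospective scheme with $m_k=2^k$, exponential convergence gives cumulative expected work $O(m_k)$ and, with probability one (wp1), only finitely many wrong iterates. Common random numbers and warm starts may be used freely within each run.

## 3 MAIN RESULTS

Say that a base algorithm *settles by budget $n^*$ with mass $p$* if there is a probability mass function $\pi$ supported in $M^*$, with $\max_x\pi(x)=p$, such that

$$|\Pr\{Z_n=x\}-\pi(x)|\le p/10\qquad\text{for all }x\in\mathbb X,\ n\ge n^*.$$

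By Scheffé's lemma, this holds for some $n^*$ and $p$ whenever $Z_n$ converges in distribution to a random point of $M^*$. In particular, it holds when the iterates converge wp1 to a possibly random local minimizer. Algorithm 1 knows none of $n^*$, $p$ and $\pi$.

**Theorem 1** *Suppose that the base algorithm settles by budget $2^L$ with mass $p$, where $L\ge1$. Then, for $m\ge4^L$, Algorithm 1 satisfies*

$$\alpha_m\le2\exp\{-p^2\gamma_L2^{-L}m/200\}+2J\exp\{-p^2m/200\}.$$

*Moreover, $\limsup_mEW_m/m\le2^{L+1}$. Hence it converges exponentially, with $\rho\ge p^2\gamma_L4^{-L}/400$.*

*Proof.* Imagine all votes generated in advance. Call a sample of $\nu$ runs at a level $i\ge L$ *accurate* if every relative frequency is within $p/5$ of $\pi$. Enumerate $\mathbb X$. By Massart (1990), the empirical distribution function deviates from the true one by more than $t$ with probability at most $2e^{-2\nu t^2}$. Taking $t=p/20$ shows that the sample is inaccurate with probability at most $2e^{-\nu p^2/200}$.

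In an accurate sample the largest frequency lies in $[4p/5,6p/5]$. This has two consequences.

(a) A point with at least one third of the largest frequency has frequency at least $4p/15>p/5$. It therefore has positive $\pi$-mass and lies in $M^*$.

(b) A most frequent point has $\pi$-mass at least $3p/5$. In any other accurate sample its frequency is at least $2p/5$, and hence at least one third of the largest frequency there.

If the algorithm stops at $j<L$, it returns a point of $B_L$. By (a), this point is correct when audit $L$ is accurate. If it stops at $j\ge L$, its answer is correct when vote $j$ is accurate. A union bound gives the bound on $\alpha_m$.

By (b), the algorithm stops by level $L$ if vote $L$ and audits $L+1,\dots,J$ are accurate. This fails with probability at most $2J\exp\{-p^2m^{1/3}/200\}$. The audits cost at most $m+4m^{5/6}$. The votes through level $L$ cost $(2^{L+1}-2)m$, and all votes together cost at most $2m^{3/2}$. Thus $EW_m\le2^{L+1}m+o(m)$. □

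To treat binding constraints, we now need only a base algorithm that converges. Given budget $n$, let $s=\lfloor\sqrt n\rfloor$, and compute estimators $\hat g_s,\hat h_{i,s}$ with effort $s$ at each point when they are first needed. Starting at $x_0$, move from $x$ to the first $y\in N(x)$, in a fixed order, for which

$$\hat h_{i,s}(y)<\epsilon_s\ \text{ for all }i,\qquad \hat g_s(y)<\hat g_s(x)-\epsilon_s.$$

Return $x$ when there is no such $y$ or the budget runs out. We call this *relaxed descent*.

**Assumption 1** The point $x_0$ is feasible, and $\{x\in\mathcal F:g(x)\le g(x_0)\}$ is finite.

**Assumption 2** The relaxations satisfy $0<\epsilon_s\to0$. For each $x$ and $i$, both $(\hat g_s(x)-g(x))/\epsilon_s$ and $(\hat h_{i,s}(x)-h_i(x))/\epsilon_s$ tend to zero in probability.

With $\epsilon_s=1/\log(s+1)$, Assumption 2 holds for all estimators that converge at some polynomial rate. They may be biased, and no uniformity in $x$ is required.

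**Corollary 1** *Under Assumptions 1 and 2, Algorithm 1 applied to relaxed descent converges exponentially. Constraints may bind, objective values may tie, and $\mathbb X$ may be infinite.*

*Proof.* Noise-free descent, which moves to the first feasible and strictly better neighbor, ends at some $x^*\in M^*$ after examining a finite set $V$. For large $n$, we have $|V|s\le n$, and $2\epsilon_s$ is smaller than every nonzero $|h_i(y)|$ and $|g(x)-g(y)|$ with $x,y\in V$. With probability tending to one, all estimation errors on $V$ are smaller than $\epsilon_s/2$. Every relaxed test then agrees with the noise-free test. Hence $\Pr\{Z_n=x^*\}\to1$, and Theorem 1 applies. □

The rate in Theorem 1 is roughly the inverse *square* of the settling budget. To show that this is unavoidable, we use the following consequence of Kaufmann, Cappé, and Garivier (2016, Lemma 1). Here KL denotes relative entropy.

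**Lemma 1** *In two models, let observations of type $x$ have mutually absolutely continuous laws $P_x$ and $P'_x$. Let a procedure stop wp1 in both models, after $R_x$ observations of type $x$. Then, for every event $A$ determined at stopping,*

$$\sum_xE[R_x]\,\mathrm{KL}(P_x\|P'_x)\ge\Pr(A)\log\frac1{\Pr'(A)}-\log2 .$$

If the two models have disjoint solution sets and both error probabilities tend to zero, then taking $A=\{X_m\in M^*\}$ gives

$$\log(1/\alpha'_m)\le(1+o(1))\sum_xE[R_x]\,\mathrm{KL}(P_x\|P'_x).\tag{1}$$

**Theorem 2** *For positive numbers $\rho_1,\rho_2,\dots$, the following are equivalent.*

*(i) There are a conversion and a constant $b>0$ such that, for every $L$ and every base algorithm that settles by budget $2^L$ with mass $1$, the conversion has finite expected work, $\alpha_m\to0$ and $\rho\ge b\rho_L$.*

*(ii) $\sum_L4^L\rho_L<\infty$.*

*Proof.* Given (ii), apply Theorem 1 with $\gamma_L$ proportional to $4^L\rho_L$.

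Given (i), consider the following models on $\mathbb X=\{0,1\}$. In model $0$, $M^*=\{0\}$ and every run returns $1$ with probability $1/10$. In model $L\ge1$, $M^*=\{1\}$, and a run returns $1$ with probability $1/10$ if its budget is below $2^L$ and with probability $9/10$ otherwise. These models settle with mass $1$ by budgets $2$ and $2^L$, respectively.

Let $R_L$ count the runs with budget at least $2^L$. Then $2^LR_L\le W_m$ and $\sum_L2^LR_L\le2W_m$. Only these runs distinguish model $L$ from model $0$, and each has relative entropy $D=0.8\log9$ in either direction. For fixed $L$ and large $m$, (i) and (1) give

$$\tfrac12b\rho_1E_0W_m\le2D\,2^{-L}E_LW_m,\qquad \tfrac12b\rho_LE_LW_m\le2D\,E_0R_L .$$

Together these yield $b^2\rho_14^L\rho_LE_0W_m\le16D^2\,2^LE_0R_L$. Summing over $L\le L_0$, with $m$ large, gives $\sum_{L\le L_0}4^L\rho_L\le32D^2/(b^2\rho_1)$ for every $L_0$. □

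We next allow procedures to see the simulation output, and determine the optimal work exactly.

**Assumption 3** The set $\mathbb X$ has $K<\infty$ points. A replication at $x$ costs one unit and returns an independent draw from a law $\theta_x$ on a known Borel set $\mathcal Y\subseteq\mathbb R^q$. This law has a finite mean $\mu_x$ in the interior $C$ of the convex hull of $\mathcal Y$. The values $g(x)$ and $h_i(x)$ are known functions of $\mu_x$.

Every such array $\theta=(\theta_x)$ is an *instance*. Usually $g$ and the $h_i$ are coordinates of the mean, and further coordinates carry quantities such as second moments.

A *specification* is any family of functions $\eta_a:C^{\mathbb X}\to[0,\infty]$, $a\in\mathbb X$. A procedure *meets* it if

$$\limsup_{m\to\infty}\frac1m\log\Pr_\theta\{X_m=a\}\le-\eta_a(\mu)\qquad\text{for every instance }\theta\text{ and every }a.$$

A procedure that does not stop returns nothing and has $W_m=\infty$. For $u\in C$, let $I(P,u)$ be the infimum of $\mathrm{KL}(P\|Q)$ over laws $Q$ on $\mathcal Y$ with mean $u$. Writing $|\omega|=\sum_x\omega_x$, define

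$$T(\theta)=\inf\Big\{|\omega|:\ a\in\mathbb X,\ \omega\in[0,\infty)^{\mathbb X},\ \sum_x\omega_xI(\theta_x,u_x)\ge\eta_a(u)\ \ \forall u\in C^{\mathbb X}\Big\},\tag{2}$$

with $\inf\emptyset=\infty$. We will show that the least possible work is asymptotically $mT(\theta)$.

Let $\mathcal L_u$ be the set of affine functions $\ell$ with $\ell\ge0$ on $\mathcal Y$ and $\ell(u)=1$. The next duality goes back to Honda and Takemura (2010). We include a proof for our setting.

**Lemma 2** *If $P$ is a law on $\mathcal Y$ with finite mean and $u\in C$, then $I(P,u)=\sup_{\ell\in\mathcal L_u}E_P\log\ell<\infty$.*

*Proof.* If $Q$ has mean $u$ and $\ell\in\mathcal L_u$, Jensen's inequality gives $E_P\log\ell\le\mathrm{KL}(P\|Q)+\log E_Q\ell=\mathrm{KL}(P\|Q)$.

For the converse, consider finite measures $Q\gg P$ on $\mathcal Y$ with finite first moment. The functional $\Psi(Q)=E_P\log(dP/dQ)$ is convex, nonincreasing, and at least $-\log Q(\mathcal Y)$. Its infimum $\phi(s,v)$ over measures with mass $s$ and first moment $v$ is therefore a convex function that is never $-\infty$. It is finite near $(1,u)$, because we may take $Q$ to be a small multiple of $P$ plus a finitely supported measure. A subgradient of $\phi$ at $(1,u)$ gives an affine $\ell$ with

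$$\Psi(Q)+\int\ell\,dQ\ge I(P,u)+\ell(u)\qquad\text{for all such }Q.$$

Adding a large atom at $y\in\mathcal Y$ to $P$ shows that $\ell(y)\ge0$. For $\delta>0$, put $\ell_\delta=(\ell+\delta)/(\ell(u)+\delta)\in\mathcal L_u$ and $dQ=dP/\ell_\delta$. Then $\int\ell\,dQ\le\ell(u)+\delta$, so $I(P,u)\le E_P\log\ell_\delta+\delta$. □

At a binding instance, problems with a different solution lie arbitrarily close. Consistent estimation of $I$ is then not enough: we need an accuracy that is uniform in $u$ and has a known order. To obtain it, define

$$f_m(t)=\log\min\{m,\ (1-1/m)t+1/m\},\qquad I_m(P,u)=\sup_{\ell\in\mathcal L_u}E_Pf_m(\ell).$$

On $[0,\infty)$, the function $f_m$ is nondecreasing and $|f_m|\le\log m$. Taking $\ell=1$ shows that $I_m\ge0$.

**Lemma 3** *Let $P$ be a law on $\mathcal Y$ with mean $\mu\in C$, let $\hat P_n$ be the empirical law of $n$ draws from $P$, and let $m\ge4$.*

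*(a) $E\exp\{nI_m(\hat P_n,\mu)\}\le e(n+1)^q$.*

*(b) For $t>0$, $\Pr\{\sup_{u\in C}|I_m(\hat P_n,u)-I_m(P,u)|>2t\log m\}\le8(n+1)^{q+1}e^{-nt^2/32}$.*

*(c) For all $m$ beyond a threshold depending only on $P$, and all $u\in C$,*
$$I_m(P,u)\ge\min\{I(P,u),(\log m)^{2/3}\}-2m^{-1/2}.$$

*Proof.* (a) We use the volume argument of Blum and Kalai (1999); see also Agrawal, Koolen, and Juneja (2021). The members of $\mathcal L_\mu$ are the functions $1+b\cdot(y-\mu)$ with $b$ in a convex set $B$, which is compact because $\mu\in C$. Let $F(b)$ be the product of this function over the $n$ draws, and let $b^*$ maximize $F$. Then $EF(b)=1$ for each $b$, and $\exp\{nI_m(\hat P_n,\mu)\}\le F(b^*)$.

Give $B$ the uniform distribution relative to its affine hull. The subset $(nb^*+B)/(n+1)$ has probability at least $(n+1)^{-q}$, and on it $F\ge(n/(n+1))^nF(b^*)\ge F(b^*)/e$. Average $F$ over $B$ and take expectations.

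(b) We have $E_Pf_m(\ell)=-\log m+\int_{-\log m}^{\log m}P\{f_m(\ell)>z\}\,dz$, and each set in the integrand is empty, all of $\mathcal Y$, or cut out by a half-space. The supremum in (b) is thus at most $2\log m$ times the largest value of $|\hat P_n(H)-P(H)|$ over half-spaces $H$. By the Vapnik–Chervonenkis inequality, that value exceeds $t$ with probability at most $8(n+1)^{q+1}e^{-nt^2/32}$ (Devroye, Györfi, and Lugosi 1996, Theorem 12.5).

(c) Fix $\ell\in\mathcal L_u$, and first suppose that $E_P\ell\le\sqrt m$. With $\ell'=(1-1/m)\ell+1/m$, we have $f_m(\ell)\ge\log\ell'-\ell'/m$ and $\log\ell'\ge(1-1/m)\log\ell$. Since $E_P\log\ell\le\log\sqrt m$,

$$E_Pf_m(\ell)\ge E_P\log\ell-2m^{-1/2}.\tag{3}$$

Now suppose that $A=E_P\ell>\sqrt m$. The affine functions form a finite-dimensional subspace of $L^1(P)$. By compactness of its unit sphere, there is $\xi>0$, depending only on $P$, with $E_P\min(|z|,1)\ge\xi$ for every affine $z$ with $E_P|z|=1$.

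Put $z=\ell/A$, $t=\sqrt m/(2A)$ and $\tilde\ell=1-t+t\ell\in\mathcal L_u$. Then $E_P\tilde\ell\le\sqrt m$ and $\tilde\ell\ge(1+\sqrt m\,z)/2$. Concavity gives $\log(1+\sqrt m\,z)\ge\min(z,1)\log(1+\sqrt m)$. Hence, for large $m$,

$$E_P\log\tilde\ell\ge\xi\log(1+\sqrt m)-\log2\ge(\log m)^{2/3}.$$

Apply (3) to $\tilde\ell$. The two cases and Lemma 2 prove (c). □

For an answer $a$, sample sizes $n=(n_x)$ and laws $P=(P_x)$, define the shortfall of evidence

$$\Gamma_m(a,n,P)=\sup_{u\in C^{\mathbb X}}\Big\{m\min\{\eta_a(u),\sqrt{\log m}\}-\sum_xn_xI_m(P_x,u_x)\Big\}.$$

For empirical laws this is a supremum of continuous functions of the observations. It is therefore measurable for any $\eta$.

**Algorithm 2**

**Require:** $m\ge4$; a specification $\eta$.

1. Take $n_0=\lceil m/\log m\rceil$ replications at every point, with empirical laws $\hat P$.
2. Among the pairs $(a,n)$ with integers $n_0\le n_x\le m^2$ and $\Gamma_m(a,n,\hat P)\le m^{2/3}$, choose one that minimizes $|n|$.
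3. If there is such a pair, take $n_x$ fresh replications at each $x$, with empirical laws $\hat P'$. Return $a$ if $\Gamma_m(a,n,\hat P')\le2m^{2/3}$.
4. If nothing was returned, discard the data, double $m$, and go to Step 1.

For the lower bound we use the standard change of measure behind Stein's lemma.

**Lemma 4** *Let $\theta,\lambda$ be instances with every $\mathrm{KL}(\theta_x\|\lambda_x)$ finite. Let $\mathcal E_m$ be the event that a procedure returns $a$ after at most $m\omega_x$ replications at each $x$. If $\limsup_m\Pr_\theta(\mathcal E_m)>0$, then*

$$\limsup_m\frac1m\log\Pr_\lambda\{X_m=a\}\ge-D,\qquad D=\sum_x\omega_x\mathrm{KL}(\theta_x\|\lambda_x).$$

*Proof.* The event $\mathcal E_m$ is determined by the first $\lfloor m\omega_x\rfloor$ draws at each $x$ and any internal randomization. Let $\Lambda_m$ be the log-likelihood ratio of these draws. Under $\theta$, $\Lambda_m/m\to D$ in probability. The claim follows because, for every $\delta>0$,

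$$\Pr_\lambda(\mathcal E_m)\ge e^{-m(D+\delta)}\Pr_\theta\big(\mathcal E_m\cap\{\Lambda_m\le m(D+\delta)\}\big).\qquad\square$$

**Theorem 3** *Let Assumption 3 hold, and let $\eta$ be any specification.*

*(i) If a procedure meets $\eta$, then $\Pr_\theta\{W_m\le wm\}\to0$ for every instance $\theta$ and every $w<T(\theta)$. In particular, $\liminf_mE_\theta W_m/m\ge T(\theta)$.*

*(ii) Algorithm 2 meets $\eta$. More precisely, for all $m\ge m_0(K,q)$, all instances and all $a$,*

$$\Pr_\theta\{X_m=a\}\le\exp\big\{-m\min\{\eta_a(\mu),\sqrt{\log m}\}+4m^{2/3}\big\}.\tag{4}$$

*(iii) Algorithm 2 satisfies $E_\theta W_m/m\to T(\theta)$ at every instance.*

*Proof.* (i) Suppose that the probability does not tend to zero. Choose $\delta>0$ with $w+K\delta<T(\theta)$, and round the number of replications at each point up to a multiple of $m\delta$. Only finitely many rounded allocations occur on $\{W_m\le wm\}$. Hence the hypothesis of Lemma 4 on $\mathcal E_m$ holds for some $(a,\omega)$ with $|\omega|<T(\theta)$.

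By (2), some $u$ has $\sum_x\omega_xI(\theta_x,u_x)<\eta_a(u)$. There is thus an instance $\lambda$ with mean $u$ and finite relative entropies for which $D<\eta_a(u)$. By Lemma 4, the procedure violates the specification at $\lambda$.

(ii) Put $\varepsilon=\min\{\eta_a(\mu),\sqrt{\log m}\}$, $z=m\varepsilon-3m^{2/3}$ and $m_j=2^jm$. To return $a$ in round $j\ge0$, the fresh samples must satisfy

$$\sum_xn_xI_{m_j}(\hat P'_x,\mu_x)\ge m_j\varepsilon-2m_j^{2/3}.$$

Condition on all earlier data, which fixes $(a,n)$. By independence, Lemma 3(a) and Markov's inequality, this event has probability at most

$$e^K(m_j^2+1)^{qK}\exp\{-m_j\varepsilon+2m_j^{2/3}\}\le\exp\{-2^jz\}$$

once $m\ge m_0(K,q)$. If $z\ge1$, the sum over $j$ is at most $e^{1-z}$. If $z<1$, then $e^{1-z}$ bounds any probability. This proves (4).

(iii) By (i) and (ii), we need only an upper bound when $T(\theta)<\infty$. Take $(a,\omega)$ feasible in (2). Increasing $\omega$ slightly, assume that every $\omega_x>0$, and put $\bar n_x=\lceil m\omega_x\rceil$. For large $m$, we have $n_0\le\bar n_x\le m^2$ and $\omega_x(\log m)^{2/3}\ge\sqrt{\log m}$ for all $x$. Lemma 3(c) then gives

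$$\Gamma_m(a,\bar n,\theta)\le2|\omega|\sqrt m.$$

Apply Lemma 3(b) with $t=m^{-2/5}$ to the at most $2K$ samples of a round, conditionally on the pilot for the fresh ones. All their sizes lie between $n_0$ and $m^2$. The probability that any of these bounds fails is therefore at most a deterministic $\delta_m$ that decays faster than every power of $m$.

Suppose that none fails and that $m$ is large. For every pair $(a',n)$ with $|n|\le|\bar n|$, replacing $\theta$ by either array of empirical laws changes $\Gamma_m$ by at most

$$2|\bar n|m^{-2/5}\log m\le m^{2/3}/2.$$

So $(a,\bar n)$ is eligible in Step 2, the chosen pair has $|n|\le|\bar n|$, and that pair passes Step 3. A round with parameter $m$ never costs more than $2Km^2$. Hence

$$E_\theta W_m\le Kn_0+|\bar n|+2Km^2\delta_m+\sum_{j\ge1}2Km_j^2\,\delta_{m_{j-1}}=m|\omega|+o(m).$$

Let $|\omega|$ decrease to $T(\theta)$. □

**Remark 3** Suppose that the output takes finitely many values, each with positive probability. Coding these values as the vertices of a simplex makes the mean determine the law. The error exponents of *any* procedure then form a specification. So every procedure is matched or beaten by some version of Algorithm 2, in both error exponents and first-order work, at all instances at once.

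The fixed-confidence specification $\eta_a=1\{a\notin M^*\}$ has $T=\infty$ when the constraints are coordinates of the mean and one of them binds at the only solution. We now give a specification that is positive for every wrong answer and has finite cost on every feasible problem.

Let the raw output $V$ at $x$ have mean $(g(x),h_1(x),\dots,h_c(x))$ and unknown total variance $\sigma^2(x)=E\|V-EV\|^2\in(0,\infty)$. Record $Y=(V,\|V\|^2)$. Then $C=\{(v,s):s>\|v\|^2\}$, and $\sigma^2(x)$ is a function of $\mu_x$. Define

$$r_a=\max\Big\{0,\ \max_ih_i(a),\ \max_{y\in N(a)\cap\mathcal F}(g(a)-g(y))\Big\},\qquad \eta_a=\frac{r_a^2}{1+r_a^2+\max_{x\in N(a)}\sigma^2(x)},\tag{5}$$

where empty maxima are zero. Thus $\eta_a>0$ exactly when $a\notin M^*$.

**Corollary 2** *Under Assumption 3 and specification (5), every $a\in M^*$ gives*

$$T(\theta)\le2\kappa_a^2\sum_{x\in N(a)}(1+\sigma^2(x)),\qquad \kappa_a=2+\max_{y\in N(a)\setminus\mathcal F}\frac{(g(a)-g(y))^+}{\max_ih_i(y)}.$$

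*Hence Algorithm 2 converges exponentially whenever $\mathcal F\ne\emptyset$, with the finite-$m$ guarantee (4).*

The bound involves only the neighborhood of $a$. It is the same whether or not constraints bind at $a$.

*Proof.* Fix $u\in C^{\mathbb X}$, and mark the quantities it determines with primes. Let $\Delta$ be the largest of $|g'-g|$ and the $|h_i'-h_i|$ on $N(a)$, attained at the point $x$. Then $h_i'(a)\le\Delta$.

Let $y\in N(a)$ be feasible under $u$. Either $y\in\mathcal F$, so that $g(a)\le g(y)$, or $0<\max_ih_i(y)\le\Delta$. In both cases $g(a)-g(y)\le(\kappa_a-2)\Delta$. It follows that $r_a'\le\kappa_a\Delta$ and

$$\eta_a(u)\le\frac{\kappa_a^2\Delta^2}{1+\Delta^2+\sigma'^2(x)}.$$

Let $Q$ have mean $u_x$, and let $f,f'$ be densities of $\theta_x,Q$ with respect to a common measure. Let $v$ be the coordinate that attains $\Delta$, centered at the midpoint of its two means. By the Cauchy–Schwarz inequality,

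$$\Delta^2=\Big(\int v(f-f')\Big)^2\le\int(\sqrt f-\sqrt{f'})^2\cdot2\int v^2(f+f')\le\mathrm{KL}(\theta_x\|Q)\,\big(2\sigma^2(x)+2\sigma'^2(x)+\Delta^2\big).$$

The two displays give $\eta_a(u)\le2\kappa_a^2(1+\sigma^2(x))I(\theta_x,u_x)$. So the weights $\omega_y=2\kappa_a^2(1+\sigma^2(y))$ on $N(a)$, and zero elsewhere, are feasible in (2). □

Why must the work depend on the instance? Let $\mathbb X=\{0,1\}$, with the two points neighbors and a single constraint. Let the outputs be independent bivariate normal with identity covariance, with means $(g,h)=(1,-1)$ at point $0$ and $(g,h)=(0,t)$ at point $1$, where $t\in[0,1]$. At $t=0$ the solution is point $1$, where the constraint binds. For $t>0$ the solution is point $0$, and a preset sample size with a vanishing relaxation has a rate of order $t^2$.

**Theorem 4** *In this example, let a procedure have finite expected work and error probability $\alpha_m(t)\to0$ for every $t\in[0,1]$. Write $\rho(t)$ for its rate.*

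*(i) If $E_tW_m\le w_m$ for all $t$, then $\log(1/\alpha_m(0))=o(w_m)$.*

*(ii) If $\rho(0)>0$, then $\rho(t)\le t^4/(4\rho(0))$ for all $t>0$.*

*The order in (ii) is attained: Algorithm 2 with specification (5) has $\rho(0)\ge1/192$ and $\rho(t)\ge t^4/432$.*

*Proof.* For $t>0$, applying (1) in both directions gives

$$\log\frac1{\alpha_m(0)}\le(1+o(1))\frac{t^2}2E_tW_m,\qquad \log\frac1{\alpha_m(t)}\le(1+o(1))\frac{t^2}2E_0W_m.$$

The first inequality, with $t$ arbitrarily small, proves (i). The product of the two proves (ii).

At $t=0$, Corollary 2 gives $T\le48$, and the wrong answer has exponent $1/4$. For $t>0$, we have $\kappa_0=2+1/t\le3/t$, so $T\le108/t^2$. The wrong answer then has exponent $t^2/(3+t^2)\ge t^2/4$. Theorem 3 gives the stated rates. □

Part (i) covers every version of R-SPLINE with preset sample sizes that is consistent on this family, whatever its relaxations.

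Finally, Theorem 1 is applied to algorithms whose output converges, which is more than approaching the set $M^*$. For normal outputs this requirement loses nothing.

**Theorem 5** *Let $\mathbb X$ be finite, and let replications be independent and normal with identity covariance and means $(g,h_1,\dots,h_c)$. Let $\Theta$ be any set of mean arrays. Some procedure converges exponentially on every member of $\Theta$ if and only if some base algorithm converges in probability to a single local minimizer on every member of $\Theta$.*

*Proof.* Theorem 1 gives sufficiency. For necessity, define, for $a\in\mathbb X$ and $w\in\mathbb N$,

$$\Theta_{a,w}=\{\mu\in\Theta:\limsup_m\Pr_\mu\{X_m=a,\ W_m\le wm\}>0\}.$$

By Markov's inequality, these sets cover $\Theta$. Suppose that $a$ is wrong at $u\in\Theta$, where the error probability is $O(e^{-\beta m})$. Lemma 4 gives $w\|\mu-u\|^2/2\ge\beta$ for all $\mu\in\Theta_{a,w}$. So $a$ is correct at every member of $\Theta$ in the closure of $\Theta_{a,w}$.

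Now follow Dembo and Peres (1994). List the pairs $(a,w)$, and spread a budget $n$ evenly over $\mathbb X$. Return the $a$ of the first pair whose set lies within $n^{-1/3}$ of the array of sample means, or any point if there is none. With probability tending to one, this is the first pair whose set has the true mean in its closure. □

## 4 CONCLUDING REMARKS

These results answer the asymptotic form of the question of how to relax binding constraints. With preset sample sizes, no consistent relaxation gives an exponential rate in general. With data-dependent sample sizes, every vanishing relaxation that dominates the estimation error can be used to obtain one, under Assumption 1. On finite domains with independent replications, (2) gives the exact cost of any prescribed exponents.

The guarantees concern the point returned on completion and the expected work needed to reach it. They do not concern the incumbent at a fixed deadline, and by Theorem 4(i) they cannot. Algorithm 2 is optimal in replications, but we do not claim that its Step 2 can be computed efficiently. The exact cost on unbounded lattices, or under common random numbers, remains open. We have not tested either algorithm numerically.
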